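\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\SC}{\operatorname{SC}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{Limit Laws for the Eigenvalue Clusters of\\ Lattice Graph Percolation Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The performance of a graph filter can be decided by a vanishing fraction of the eigenvalues of the shift operator. For bond percolation on a $D$-dimensional lattice graph, a Cartesian product of complete graphs, such eigenvalues form small clusters away from the bulk. Kruzick and Moura solved Girko's canonical equation for this model and left open what happens in these clusters. This paper derives a different canonical equation, which contains an additional Gaussian term. For fixed $D$, as all lattice sizes and the degree variance grow, it gives in probability the eigenvalue distribution of each cluster on the scale of its own width, provided the cluster is separated from the rest of the spectrum by much more than the norm of the noise. The result covers adjacency and Laplacian matrices. The shapes are explicit, and the centers are given by exact expectations. Further results hold on $N$ nodes when the dimensions have comparable sizes and comparable link probabilities bounded away from one. The adjacency law then needs only mean degree much larger than $\sqrt{\log N/\log\log N}$, and this order is optimal. A small cluster arising from one irreducible eigenspace follows the free convolution of a Gaussian law and a semicircle law, whereas Girko's equation predicts a semicircle. The extreme eigenvalues of the small clusters are found when the degree grows polynomially.
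\end{abstract}

\section{Introduction}

Graph signal processing builds filters as polynomials in a shift operator, usually an adjacency or Laplacian matrix, so a filter is designed by prescribing its values on the spectrum of that matrix \cite{SM}. When links fail at random, the designer has to work with a deterministic prediction of the spectrum. Distributed averaging shows how fine this prediction must be. Its convergence rate is set by the largest filter response at a nontrivial eigenvalue, so a group of eigenvalues matters even when it is a negligible fraction of the total.

Kruzick and Moura \cite{KM1} studied percolation on the $D$-dimensional lattice graph with sizes $M_1,\dots,M_D$. Their main theorem uses symmetry to solve Girko's K1 equation \cite{Girko} for this model, which yields a deterministic equivalent $F_N$ for the empirical spectral distribution of the adjacency matrix. They later allowed a different link probability in each dimension \cite{KM2} and applied $F_N$ to filter design \cite{KM3}. The density of $F_N$ has one large component and several small ones. The guaranteed error is an additive $o(1)$, which says nothing about the small components, and \cite{KM1} names their precise description as a topic for future work.

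This paper supplies that description. The simplest case has a fixed link probability $p$ and sizes of a common order $M$ with convergent ratios. Let $S$ be a nonempty proper subset of the dimensions, and suppose that no other subset shares the value $t=\lim\sum_{d\in S}M_d/\sum_dM_d$. The adjacency matrix then has a cluster of $\prod_{d\notin S}(M_d-1)$ eigenvalues, of width $w\asymp M^{(1-|S|)/2}$. After centering and division by $w$, their empirical distribution converges in probability to
\begin{equation}\label{intro}
\mathcal N(0,2t)\boxplus\SC(1-t),
\end{equation}
the free convolution of a Gaussian law of variance $2t$ and a semicircle law of variance $1-t$. On the same scale $F_N$ converges to $\SC(1)$, so it has the wrong shape. The general result, Theorem \ref{main}, treats every cluster that is isolated on the scale of the noise. It allows unrelated sizes, sparse links, Laplacian matrices, and clusters in which several eigenspaces interact.

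The general comparison theorems with free probability \cite{BBH,BH} apply to this model. In the example above, however, they locate the spectrum with an error bound of order at least $M^{1/4}$, which exceeds the width of every small cluster. The outlier theorem of \cite{GHLZ} for general variance profiles is a law of large numbers for deformations of finite rank. For deformed Wigner matrices, outlier fluctuations are understood at finite rank \cite{CDF,KY}, and growing rank is studied in \cite{Peche,ABK}. Here the rank grows polynomially and most entries have variance zero. The idea that outliers are governed by the noise compressed to the relevant eigenspace comes from this literature. The free convolution of a Gaussian and a semicircle is known as the bulk law of random Laplacians \cite{BDJ,DJ}, and asymptotic freeness of different flattenings of a random tensor \cite{DMN} is related to the interaction of eigenspaces found below.

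Section \ref{bg} fixes notation and states the earlier results that are used. Section \ref{results} reduces a cluster to a smaller random matrix in Theorem \ref{reduction} and derives the new canonical equation in Theorem \ref{main}. Corollaries \ref{prop} and \ref{fail} give explicit laws, the sparsity threshold, and the comparison with $F_N$. Theorems \ref{edges} and \ref{normalized} treat extreme eigenvalues and the row-normalized adjacency matrix. Section \ref{concl} concludes.

\section{Background}\label{bg}

\subsection{Random Graphs}

Fix $D\ge2$ and write $[D]=\{1,\dots,D\}$. The \textbf{lattice graph} has node set $\prod_d[M_d]$, of size $N$. Two nodes are linked \textbf{in dimension $d$} if they differ in coordinate $d$ only. In the \textbf{percolation model}, each link $\ell$ in dimension $d$ is kept independently with probability $p_d\in(0,1)$. Let $\eta_\ell$ be its indicator minus $p_d$, and let $\sigma_\ell^2=p_d(1-p_d)$. For $S\subseteq[D]$ put
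\[
M_S=\prod_{d\in S}M_d,\qquad v_d=p_d(1-p_d)(M_d-1),\qquad v_S=\sum_{d\in S}v_d .
\]
A node degree has mean $k=\sum_dp_d(M_d-1)$ and variance $v=v_{[D]}$. Note that $\sum_\ell\sigma_\ell^2=Nv/2$. All parameters other than $D$ may vary with $N$. It is assumed throughout that
\[
M_*=\min_dM_d\to\infty,\qquad v\to\infty .
\]
The letters $c,C$ denote positive constants independent of $N$, and $N$ is taken large.

Let $A$ be the adjacency matrix and $\Delta$ the diagonal degree matrix of the random graph. The shift operator is
\[
W=A-a\Delta,\qquad a\in[-1,1].
\]
Thus $a=0$ gives the adjacency matrix and $a=1$ the negative of the Laplacian. Write $W=B+H$ with $B=\E W$. For $\ell=\{x,y\}$ let $I_\ell=\be_x\be_x^\top+\be_y\be_y^\top$, where $\be_x$ is a coordinate vector. Then
\[
H=\sum_\ell\eta_\ell L_\ell,\qquad L_\ell=\be_x\be_y^\top+\be_y\be_x^\top-aI_\ell .
\]
Let $E_d$ average over coordinate $d$. The orthogonal projections $P_S=\prod_{d\in S}E_d\prod_{d\notin S}(I-E_d)$ have ranks $m_S=\prod_{d\notin S}(M_d-1)$, and
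\[
B=\sum_Sb_SP_S,\qquad b_S=\sum_{d\in S}p_dM_d-\sum_dp_d-ak .
\]
The group $\mathfrak S$ that permutes the symbols within each coordinate is transitive on nodes and preserves the law of the graph. The spaces $\ran P_S$ are tensor products of trivial and standard representations. They are therefore irreducible over $\mathbb C$ and pairwise inequivalent, and a matrix that commutes with $\mathfrak S$ is a linear combination of the $P_S$.

\subsection{Spectral Statistics}

The Euclidean, operator, and Frobenius norms are $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_F$. The \textbf{empirical spectral distribution} of a symmetric $n\times n$ matrix $X$ is denoted $F_X$. The L\'evy distance satisfies \cite{BS}
\begin{equation}\label{levy}
d_{\mathrm L}(F_X,F_{X'})^3\le\|X-X'\|_F^2/n .
\end{equation}
By interlacing, compression to a subspace of codimension $o(n)$ changes $F_X$ by $o(1)$ uniformly. The \textbf{Stieltjes transform} of a measure $\mu$ is $\int(x-z)^{-1}d\mu(x)$, for $z$ in the upper half-plane $\mathbb C_+$. The \textbf{free convolution} $\mu\boxplus\SC(\kappa)$ with the semicircle law of variance $\kappa$ is the probability measure whose transform solves Pastur's equation $s=\int(x-z-\kappa s)^{-1}d\mu(x)$ \cite{Pastur}. An event has \textbf{overwhelming probability} if its complement has probability $O(N^{-j})$ for every fixed $j$.

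\subsection{Stochastic Canonical Equations}

Without the scaling of $A$ used in \cite{KM1}, the result to be improved reads as follows.

\begin{theorem}[Solution of the K1 Equation \cite{KM1,KM2}]\label{old}
For $a=0$, the solution of Girko's K1 equation is a linear combination of the $P_S$. Its common diagonal entry $s(z)\in\mathbb C_+$ is the Stieltjes transform of the deterministic equivalent $F_N$, and
\begin{equation}\label{girko}
s(z)=\sum_{T\subseteq[D]}\frac{m_T/N}{b_T-z-vs(z)} .
\end{equation}
\end{theorem}

\subsection{Concentration Inequalities}

For fixed vectors $c_\ell$ in a Hilbert space and $q\ge2$, Rosenthal's inequality \cite{Pinelis} gives
\begin{equation}\label{ros}
\E\Big|\sum_\ell\eta_\ell c_\ell\Big|^q\le C_q\Big(\sum_\ell\sigma_\ell^2|c_\ell|^2\Big)^{q/2}+C_q\sum_\ell\sigma_\ell^2|c_\ell|^q .
\end{equation}
Let $X$ be an $N\times N$ matrix function of the graph, and let $\nabla_\ell X$ be its change when the state of $\ell$ is flipped. The Efron--Stein inequality and its matrix version \cite[Theorem 4.2]{PMT}, applied to the Hermitian dilation, give for integers $q\ge1$
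\begin{align}
\E\|X-\E X\|_F^2&\le\sum_\ell\sigma_\ell^2\,\E\|\nabla_\ell X\|_F^2,\label{es1}\\
\E\|X-\E X\|^{2q}&\le C_qN\,\E\|V\|^q,\qquad V=\sum_\ell|\eta_\ell|\big(\nabla_\ell X(\nabla_\ell X)^*+(\nabla_\ell X)^*\nabla_\ell X\big).\label{es2}
\end{align}
Here $|\eta_\ell|$ is the conditional probability that resampling $\ell$ flips it. The matrix Bernstein inequality \cite{Tropp} gives
\begin{equation}\label{bern}
\mathbb P(\|H\|>x)\le2N\exp\big(-cx^2/(v+x)\big).
\end{equation}
If $A'$ is the adjacency matrix of an Erd\H os--R\'enyi graph $G(n,p)$ and $h\ge1$, then with probability at least $1-n^{-h}$ \cite[Theorem 2.1]{LLV},
\begin{equation}\label{llv}
\|A'-\E A'\|\le Ch^{3/2}\big(\sqrt{np}+\sqrt{\text{maximum degree}}\big).
\end{equation}
Let $Y$ be a sum of independent centered symmetric $n\times n$ matrices of norm at most $R$. Put $\sigma^2=\|\E Y^2\|$, and let $u^2$ be the norm of the covariance matrix of the entries of $Y$. Then \cite[Section 2.3]{BH}
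\begin{equation}\label{bvh}
\E\|Y\|\le2\sigma+C\big(\sqrt{u\sigma}(\log n)^{3/4}+R^{1/3}\sigma^{2/3}(\log n)^{2/3}+R\log n\big).
\end{equation}
Finally, let $x\to\infty$, and let $X$ be a sum of independent centered scalars with total variance $\tau^2$, uniformly bounded by $o(\tau/x)$. Kolmogorov's exponential bounds \cite{Petrov} give
\begin{equation}\label{kolm}
\mathbb P(X>x\tau)=\exp\big(-(1+o(1))x^2/2\big).
\end{equation}

\section{Main Results}\label{results}

Let $r\ge\sqrt v$ be a deterministic number such that $\Omega=\{\|H\|\le r\}$ has overwhelming probability. By \eqref{bern}, any $r\gg\sqrt{v\log N}+\log N$ will do. A fixed nonempty family $\cF\ne\{[D]\}$ of subsets of $[D]$ is an \textbf{isolated cluster} if, for some $g\le N^2$ with $\epsilon=r/g\to0$,
\[
|b_S-b_T|\le g/8\quad(S,T\in\cF),\qquad |b_S-b_T|\ge g\quad(S\in\cF,\ T\notin\cF).
\]
For any parameters and any such $r=O(N)$, there is a subsequence along which the relation $|b_S-b_T|=O(r)$ partitions the subsets into isolated clusters and possibly the class $\{[D]\}$. That class accounts for one eigenvalue.

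For an isolated cluster set
\[
P=\sum_{S\in\cF}P_S,\qquad m=\operatorname{rank}P,\qquad\rho=m/N,\qquad w=\sqrt{v\rho}.
\]
Transitivity gives $|P\be_x|^2=\rho$ for every node $x$. The \textbf{cluster eigenvalues} are the $m$ eigenvalues whose positions in the ordered spectrum of $W$ are those of the $b_S$, $S\in\cF$, in the ordered spectrum of $B$. Their empirical distribution function is $F_\cF$.

Let $b$ be one of these $b_S$, and let $\Pi$ be the spectral projection of $W$ for $[b-g/2,b+g/2]$. By Weyl's inequality, on $\Omega$ this interval contains exactly the cluster eigenvalues. Define the deterministic \textbf{centers}
\begin{equation}\label{center}
\theta_S=\frac{\E\tr(P_SW\Pi)}{\E\tr(P_S\Pi)},\qquad\Theta=\sum_{S\in\cF}\theta_SP_S .
\end{equation}

The width $w$ can be a negative power of $N$ while $\epsilon$ tends to zero very slowly, so a perturbation series cannot simply be truncated. The next theorem shows that all orders beyond the first act, up to $o(w)$, as deterministic shifts.

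\begin{theorem}[Effective Matrix for an Isolated Cluster]\label{reduction}
Let $\cF$ be an isolated cluster. There is a random symmetric operator $\cE$ on $\ran P$ such that, on $\Omega$, the cluster eigenvalues are the eigenvalues of $\Theta+PHP+\cE$ on $\ran P$. For every fixed $\delta>0$,
\[
\E\|\cE\|_F^2\le Cm\epsilon^2w^2,\qquad\E\|\cE\|^2\le C_\delta N^{2\delta}\epsilon^2w^2 .
\]
\end{theorem}

\begin{proof}
The proof has three steps. The first bounds the columns of the projected resolvent by a leave-one-out argument, a device familiar from entrywise eigenvector analysis \cite{AFWZ}. The second shows that the nonlinear part of the resolvent concentrates. The third uses the effective operator of des Cloizeaux \cite{dC} and identifies its mean by the symmetry argument of \cite{KM1}.

Every matrix below is bounded by a fixed power of $N$, and every claimed bound exceeds a fixed negative power of $N$. Hence $\Omega^c$ is negligible in each fixed moment. Let $z$ lie on the circle $|z-b|=g/2$. For symmetric $X$ put $G[X]=(B+X-z)^{-1}$ if $\|X\|\le g/4$, and $G[X]=0$ otherwise. Then $\|G[X]\|\le8/g$. Write $G=G[H]$ and $G_0=G[0]$. All bounds are uniform in $z$.

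\emph{Step 1.} The claim is that, for each fixed $q\ge2$ and every node $x$,
\begin{equation}\label{deloc}
\big\||PG\be_x|\big\|_{L^q}\le C_q\sqrt\rho/g,\qquad
\big\||P(G-G_0)\be_x|\big\|_{L^q}\le C_q\epsilon\sqrt\rho/g .
\end{equation}
For a node $y$ let $H_y=\sum_{\ell\ni y}\eta_\ell L_\ell$, $G_y=G[H-H_y]$, and $\Gamma_y=\|PG_yH_y\|_F$. With $\mathbf h=\sum_{x\sim y}\eta_{\{x,y\}}\be_x$, summed over lattice neighbors,
\[
H_y=\be_y\mathbf h^\top+\mathbf h\be_y^\top-a\operatorname{diag}(\mathbf h)-a(\mathbf 1^\top\mathbf h)\be_y\be_y^\top,\qquad
H\be_y=H_y\be_y=\mathbf h-a(\mathbf 1^\top\mathbf h)\be_y .
\]
Thus $\|H_y\|\le3\|H\|+1$. On $\Omega$ both $G$ and $G_y$ are true resolvents, and $G=G_y-G_yH_yG$. It follows that
\begin{equation}\label{loo}
|PG_y\be_x|\le|PG\be_x|+8\Gamma_y/g,\qquad
|PGH\be_y|=|PG_yH_y(I-GH_y)\be_y|\le2\Gamma_y .
\end{equation}
By symmetry, $\gamma_1=\||PG\be_x|\|_{L^q}$ and $\gamma_2=\|\Gamma_y\|_{L^q}$ do not depend on the node. The matrix $G_y$ is independent of the links at $y$. Apply \eqref{ros} conditionally with $c_\ell=PG_yL_\ell$, and then use Jensen's inequality, $v\ge1$, and \eqref{loo}. This gives
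\[
\gamma_2\le C\sqrt v\max_x\big\||PG_y\be_x|\big\|_{L^q}\le Cr(\gamma_1+\gamma_2/g)+N^{-100}.
\]
Since $r/g\to0$, this yields $\gamma_2\le Cr\gamma_1+2N^{-100}$.

The columns of each $P_S$ have $\ell^1$ norm at most $2^D$, so those of $G_0=\sum_S(b_S-z)^{-1}P_S$ have $\ell^1$ norm at most $C/g$. On $\Omega$, $P(G-G_0)\be_x=-\sum_y(G_0)_{yx}PGH\be_y$. Therefore
\[
\big\||P(G-G_0)\be_x|\big\|_{L^q}\le C\gamma_2/g+N^{-100}\le C\epsilon\gamma_1+CN^{-100}.
\]
Together with $|PG_0\be_x|=|G_0P\be_x|\le8\sqrt\rho/g$, this proves the first bound in \eqref{deloc}, and then the second.

\emph{Step 2.} Let $\tn X$ denote either $(\E\|X\|_F^2/m)^{1/2}$ or $N^{-\delta}(\E\|X\|^2)^{1/2}$. Put $\Xi=P(G-G_0+G_0HG_0)P$. The claim is that
\begin{equation}\label{fluct}
\tn{\Xi-\E\Xi}\le C\epsilon w/g^2,\qquad\tn{PHP}\le Cw .
\end{equation}
Flipping $\ell$ replaces $H$ by $H\pm L_\ell$. On $\Omega$ the new matrix $G'=G[H\pm L_\ell]$ is a true resolvent, and two uses of the resolvent identity give
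\[
\nabla_\ell\Xi=\mp P(G-G_0)L_\ell GP\mp PG_0L_\ell(G-G_0)P+PG(L_\ell G'L_\ell)GP .
\]
Because $1/g\le\epsilon$, each term has the form $U_1O_\ell U_2^\top$ with $O_\ell=I_\ell O_\ell I_\ell$ and $\|O_\ell\|\le C$. The three pairs $(U_1,U_2)$ are
\[
(P(G-G_0),\,PG),\qquad(PG_0,\,P(G-G_0)),\qquad(\epsilon PG,\,PG),
\]
and they do not depend on $\ell$. By \eqref{deloc}, each pair admits numbers $f_1,f_2$ with $f_1f_2=\epsilon/g^2$ such that $\|U_i\|\le Cf_i$ on $\Omega$ and $\||U_i\be_x|\|_{L^q}\le C_qf_i\sqrt\rho$. The Cauchy--Schwarz inequality with $q=4$ gives $\E\|\nabla_\ell\Xi\|_F^2\le C\rho^2\epsilon^2/g^4$. Since $Nv\rho^2=mw^2$, \eqref{es1} proves the Frobenius bound for $\Xi$.

For the operator norm, use
\[
(U_1O_\ell U_2^\top)(U_1O_\ell U_2^\top)^*\preceq C\max_x|U_2\be_x|^2\,U_1I_\ell U_1^*
\]
and the analogous bound for the product in the other order. On $\Omega$ the matrix $V$ of \eqref{es2} then satisfies
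\[
\|V\|\le C\Big(\max_x\sum_{\ell\ni x}|\eta_\ell|\Big)\sum_{(U_1,U_2)}\Big(\|U_1\|^2\max_x|U_2\be_x|^2+\|U_2\|^2\max_x|U_1\be_x|^2\Big).
\]
The sum $\sum_{\ell\ni x}|\eta_\ell|$ has independent terms in $[0,1]$ and mean $2v$, so its $L^{2q}$ norm is at most $C_qv$. Each maximum costs a factor $N^{1/(2q)}$ in $L^{2q}$. Hence $\E\|V\|^q\le C_qN(\epsilon w/g^2)^{2q}$, and \eqref{es2} with $q>1/\delta$ gives the required bound. The same argument with $U_1=U_2=P$ treats $PHP$.

\emph{Step 3.} Consider $X_0=P\Pi P$ and $X_1=P(W-b)\Pi P$ as operators on $\ran P$. On $\Omega$, $\Pi=-\frac1{2\pi i}\oint G\,dz$. For $S,T\in\cF$, the function $((b_S-z)(b_T-z))^{-1}$ integrates to $0$, and its product with $z-b$ integrates to $2\pi i$. Thus
\[
X_0=P-\frac1{2\pi i}\oint\Xi\,dz,\qquad X_1=(B-b)P+PHP-\frac1{2\pi i}\oint(z-b)\Xi\,dz .
\]
By \eqref{fluct},
\begin{equation}\label{x01}
\tn{X_0-\E X_0}\le C\epsilon w/g,\qquad\tn{X_1-\E X_1-PHP}\le C\epsilon w .
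\end{equation}
On $\Omega$, $\Xi=PG_0HG_0HGP$ has norm at most $C\epsilon^2/g$. So $\|X_0-P\|\le C\epsilon^2$ there, and $\|\E X_0-P\|\le C\epsilon^2$. Also $\|X_1\|\le g$.

On $\Omega$ the map $\Pi PX_0^{-1/2}$ is an isometry from $\ran P$ onto $\ran\Pi$. The cluster eigenvalues are therefore those of $b+X_0^{-1/2}X_1X_0^{-1/2}$. The power series of the inverse square root shows that it is Lipschitz near the identity in both matrix norms. By \eqref{x01}, replacing $X_0$ by $\E X_0$ costs $O(\epsilon w)$ in $\tn\cdot$, and so does replacing $X_1$ by $\E X_1+PHP$.

Both expectations commute with $\mathfrak S$, so they are linear combinations of the $P_S$. By \eqref{center},
\[
b+(\E X_0)^{-1/2}(\E X_1)(\E X_0)^{-1/2}=\Theta .
\]
Finally, $(\E X_0)^{-1/2}PHP(\E X_0)^{-1/2}$ differs from $PHP$ by $O(\epsilon^2w)$ in $\tn\cdot$. Let $\cE$ be the sum of these errors on $\Omega$, and zero elsewhere.
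\end{proof}

The operator $PHP$ is easiest to analyze in coordinates adapted to the lattice. Let $\cF_0$ consist of the members of $\cF$ that are minimal under inclusion. The other members contribute only $O(m/M_*)$ dimensions. An \textbf{$S$-face} is a set of $M_S$ nodes obtained by fixing the coordinates outside $S$. There are $n_S=N/M_S$ of them. Put
\[
n=\sum_{S\in\cF_0}n_S=m(1+O(1/M_*)),\qquad\pi_S=n_S/n .
\]
Let $J$ be the $N\times n$ matrix whose columns are the unit vectors $\mathbf 1_\alpha/\sqrt{|\alpha|}$, for all $S$-faces $\alpha$ with $S\in\cF_0$. Let $J_S$ be its block of type $S$. Write
\[
J^\top HJ=\Lambda+Y,\qquad\Lambda=\sum_\ell\eta_\ell\Lambda_\ell,\qquad Y=\sum_\ell\eta_\ell Y_\ell,
\]
where $\Lambda$ is the diagonal part. Each $\Lambda_\ell$ and $Y_\ell$ has $O(1)$ nonzero entries, all of size $O(\rho)$. For $S\ne T$ define
\begin{equation}\label{coef}
\tau_S^2=\frac{2(1-a)^2v_S+a^2v_{S^c}}{M_S},\qquad
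\kappa_{SS}=\frac{v_{S^c}}{M_S},\qquad
\kappa_{ST}=\frac{(1-a)^2(v_S+v_T)+(1+a^2)v_{(S\cup T)^c}}{M_T}.
\end{equation}
For all $S,T\in\cF_0$ one has $\tau_S\le Cw$ and $\kappa_{ST}\le Cw^2\pi_T$.

\begin{lemma}[Covariances of the Face Matrix]\label{cov}
Let $S,T\in\cF_0$, let $\alpha$ be an $S$-face, and let $X$ be a deterministic $n\times n$ matrix. Then
\[
\E\Lambda_{\alpha\alpha}^2=\tau_S^2,\qquad
\sum_{T\text{-faces }\beta}\E Y_{\alpha\beta}^2=\kappa_{ST},\qquad
\|\E Y^2\|\le Cw^2,\qquad
\E|\tr(XY)|^2\le\frac{Cw^2}{M_*}\|X\|_F^2 .
\]
\end{lemma}

\begin{proof}
Links inside $\alpha$ have total variance $M_Sv_S/2$ and enter $\Lambda_{\alpha\alpha}$ with coefficient $2(1-a)/M_S$. Links leaving $\alpha$ have total variance $M_Sv_{S^c}$ and coefficient $-a/M_S$. This proves the first identity.

Let $\ell$ lie in dimension $d$, and put $i=1_{d\in S}$ and $j=1_{d\in T}$. On the two coordinates of $\ell$, the vectors $(1,\pm1)$ are eigenvectors of $L_\ell$ with eigenvalues $\pm1-a$, and of $J_SJ_S^\top$ with eigenvalues $(1\pm i)/M_S$. Hence
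\[
\|J_S^\top L_\ell J_T\|_F^2=\frac{(1-a)^2(1+i)(1+j)+(1+a)^2(1-i)(1-j)}{M_SM_T}.
\]
Multiply by $Nv_d/2$, sum over $d$, and divide by $n_S$. Subtracting $\tau_S^2$ when $T=S$ gives the second identity, because $\mathfrak S$ is transitive on $S$-faces.

Since $|J^\top\be_x|^2=n/N\le C\rho$,
\[
\E(J^\top HJ)^2\preceq C\rho\sum_\ell\sigma_\ell^2J^\top I_\ell J=Cw^2J^\top J .
\]
The third claim follows from $\|J\|\le C$ and $Y^2\preceq2(J^\top HJ)^2+2\Lambda^2$.

For the last claim, let $\sigma_{xy}^2$ be the variance of the link $\{x,y\}$, or zero if there is no such link. A node lies in at most $2^D$ faces, so the Cauchy--Schwarz inequality gives
\[
\E|\tr(XY)|^2\le C\sum_{\alpha\ne\beta}\frac{|X_{\alpha\beta}|^2}{|\alpha||\beta|}\Big(v|\alpha\cap\beta|+\sum_{x\in\alpha,\,y\in\beta}\sigma_{xy}^2\Big).
\]
Let $\alpha\ne\beta$ have types $S,T$. Either $S=T$ and the faces are disjoint, or $S\not\subseteq T$. In both cases $|\alpha\cap\beta|\le|\alpha|/M_*$. The number of pairs in $\alpha\times\beta$ linked in dimension $d$ is at most $(M_d-1)|\alpha\cap\beta|$ if $d\in T$, and at most $|\alpha|$ otherwise. The expression in parentheses is thus at most $Cv|\alpha|/M_*$. Finally, $1/|\beta|\le C\rho$.
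\end{proof}

The last bound makes $Y$ behave like a semicircular matrix, in keeping with the principle of \cite{BBH}. The diagonal $\Lambda$ is different: a single entry can have variance of order $w^2$, because all links inside a face contribute to it. This is the source of the Gaussian term in the main theorem.

\begin{theorem}[Canonical Equation for an Isolated Cluster]\label{main}
Let $\cF$ be an isolated cluster, and let $Z$ be a standard Gaussian variable. The system
\begin{equation}\label{canon}
s_S(z)=\E\bigg[\Big(\theta_S+\tau_SZ-z-\sum_{T\in\cF_0}\kappa_{ST}s_T(z)\Big)^{-1}\bigg],\qquad S\in\cF_0,
\end{equation}
has a unique solution in analytic functions from $\mathbb C_+$ to $\mathbb C_+$. Each $s_S$ is the Stieltjes transform of a probability measure $\nu_S$. If $F_\cF^\circ$ is the distribution function of $\nu=\sum_{S\in\cF_0}\pi_S\nu_S$, then
\begin{equation}\label{conv}
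d_{\mathrm L}\big(F_\cF(w\,\cdot),F_\cF^\circ(w\,\cdot)\big)\to0\quad\text{in probability.}
\end{equation}
If $1-a$ or $\min_dv_d/v$ is bounded away from zero, then also $\sup_x|F_\cF(x)-F_\cF^\circ(x)|\to0$ in probability.
\end{theorem}

\begin{proof}
Step 1 solves \eqref{canon}. Step 2 passes to a Gaussian face matrix whose diagonal is independent of its other entries. Step 3 shows that its resolvent nearly solves \eqref{canon}, and Step 4 deduces the convergence of distributions. Divide all matrices and spectral parameters by $w$. Lemma \ref{cov} then holds with $1$ in place of $w$, and $\Lambda_\ell,Y_\ell$ have trace norm $O(\xi)$, where
\begin{equation}\label{xi}
\xi=\sqrt{\rho/v}\to0,\qquad\sum_\ell\sigma_\ell^2\xi^2\le Cn .
\end{equation}

\emph{Step 1.} Let $\Phi(s)$ be the right side of \eqref{canon}. On vectors with nonnegative imaginary parts, $\Phi$ has Lipschitz constant at most $C/(\im z)^2$ for the norm $\sum_S\pi_S|s_S|$. Choose $C_0$ so that this is at most $1/2$ when $\im z\ge C_0$. Starting from $s=0$, the iterates of $\Phi$ are analytic, take values in $\mathbb C_+$, and are bounded by $1/\im z$. They converge for $\im z\ge C_0$, and hence on $\mathbb C_+$ by Vitali's theorem. The limit solves \eqref{canon}. Contraction and the identity theorem give uniqueness. Expanding \eqref{canon} as $y\to\infty$ gives
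\[
s_S(\theta_S+iy)=\frac iy-\frac i{y^3}\Big(\tau_S^2+\sum_T\kappa_{ST}\Big)+o(y^{-3}).
\]
So $s_S$ is the transform of a probability measure $\nu_S$, and
\begin{equation}\label{tight}
\int(x-\theta_S)^2d\nu_S(x)=\tau_S^2+\sum_T\kappa_{ST}\le C .
\end{equation}

\emph{Step 2.} Let $\Theta'$ be diagonal with entry $\theta_S$ at each $S$-face. Put $K=\Theta'+\Lambda+Y$ and
\[
\mathcal U=\bigoplus_{S\in\cF_0}J_S^\top\ran P_S .
\]
This subspace has codimension $O(n/M_*)$, and $J$ maps it isometrically onto $\bigoplus_{S\in\cF_0}\ran P_S$. Under this map, the compression of $K$ becomes the compression of $\Theta+PHP$. By interlacing, \eqref{levy}, and Theorem \ref{reduction}, it suffices to prove \eqref{conv} for $F_K$.

Let $R=(K-z)^{-1}$ with $\im z\ge C_0$. The following estimates are uniform in $\operatorname{Re}z$. For $j\le3$, the $j$th derivative of $n^{-1}\tr R$ in $\eta_\ell$ is $O(\xi^j/n)$. By the Efron--Stein inequality and \eqref{xi}, the variance of $n^{-1}\tr R$ is $O(1/n)$, and $n\ge M_*$. Only its mean remains to be found.

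Replace the $\eta_\ell$ one at a time by centered Gaussians of the same variances, as in Lindeberg's method \cite{Chatterjee}. Both kinds of variables have third absolute moment $O(\sigma_\ell^2)$. By Taylor's formula the mean changes by $O(\sum_\ell\sigma_\ell^2\xi^3/n)=O(\xi)$.

In the Gaussian model, let $Z_1,Z_2,\dots$ be an orthonormal basis of the span of the entries of $\Lambda$. It has at most $n$ elements. Then $Y'=\E[Y\mid\Lambda]=\sum_jZ_jA_j$ with $A_j=\E[Z_jY]$. Lemma \ref{cov} gives
\[
\|A_j\|_F^2=\E[Z_j\tr(A_jY)]\le CM_*^{-1/2}\|A_j\|_F ,
\]
so $\E\|Y'\|_F^2\le Cn/M_*$. The matrix $Y-Y'$ is independent of $\Lambda$. Replacing $Y'$ by an independent copy therefore preserves the law of $Y$ and makes $Y$ independent of $\Lambda$. It changes $n^{-1}\E\tr R$ by $O(M_*^{-1/2})$. From now on $\Lambda$ and $Y$ may be built from two independent Gaussian families. Their joint law is still invariant under $\mathfrak S$.

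\emph{Step 3.} Define $\cC(X)=\sum_\ell\sigma_\ell^2Y_\ell XY_\ell$. The bound $\|\E Y^2\|\le C$ and the Cauchy--Schwarz inequality give $\|\cC(X)\|\le C\|X\|$ and $\|\cC(X)\|_F\le C\|X\|_F$.

For unit vectors $u_1,u_2$, one has $\cC(u_1u_2^*)=U_1U_2^*$, where $U_i$ has columns $\sigma_\ell Y_\ell u_i$. By Lemma \ref{cov},
\[
\|U_1\|_F^2=u_1^*(\E Y^2)u_1\le C,\qquad\|U_2\|^2=\sup_{|u|=1}\E|u^*Yu_2|^2\le C/M_* .
\]
Thus $\|\cC(X)\|_F$ is at most $CM_*^{-1/2}$ times the trace norm of $X$. The derivatives $-RY_\ell R$ and $-R\Lambda_\ell R$ of $R$ have trace norm $O(\xi)$. The Gaussian Poincar\'e inequality and \eqref{xi} yield
\begin{equation}\label{poinc}
\E\|\cC(R)-\cC(\E R)\|_F^2\le Cn/M_* .
\end{equation}

Let $\langle X\rangle$ be the Frobenius projection of $X$ onto the matrices $\bigoplus_Sx_SI_{n_S}$. Its coefficients are the normalized traces of the diagonal blocks of $X$. If $X$ commutes with the action of $\mathfrak S$ on faces, then
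\begin{equation}\label{schur}
\|X-\langle X\rangle\|_F^2\le C\|X\|^2n/M_* .
\end{equation}
Indeed, the $S$-faces carry the representation $\bigoplus_{T\supseteq S}\ran P_T$. No member of $\cF_0$ contains another, so each $\ran P_S$ with $S\in\cF_0$ occurs exactly once in $\mathbb C^n$. By Schur's lemma, $X$ acts on that copy as a scalar $x_S$. The matrix $X-\bigoplus_Sx_SI_{n_S}$ vanishes on $\mathcal U$ and has norm at most $2\|X\|$, which proves \eqref{schur}.

Write $\langle\E R\rangle=\bigoplus_S\bar s_SI_{n_S}$, and note that $\im\bar s_S>0$. By Lemma \ref{cov},
\[
\Sigma:=\big\langle\cC(\langle\E R\rangle)\big\rangle=\bigoplus_S\Big(\sum_T\kappa_{ST}\bar s_T\Big)I_{n_S}.
\]
Apply \eqref{schur} to $\E R$ and to $\cC(\langle\E R\rangle)$. With \eqref{poinc}, this gives $\E\|\cC(R)-\Sigma\|_F^2\le Cn/M_*$.

Gaussian integration by parts gives $\E[YR\mid\Lambda]=-\E[\cC(R)R\mid\Lambda]$. Since $(K-z)R=I$,
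\[
(\Theta'+\Lambda-z-\Sigma)\,\E[R\mid\Lambda]=I+\E[(\cC(R)-\Sigma)R\mid\Lambda].
\]
The diagonal matrix $Q=(\Theta'+\Lambda-z-\Sigma)^{-1}$ has norm at most $1/\im z$. Hence $\|\E R-\E Q\|_F^2\le Cn/M_*$. The entry of $\E Q$ at an $S$-face is $\Phi_S(\bar s)$, so
\[
\sum_S\pi_S|\bar s_S-\Phi_S(\bar s)|\le CM_*^{-1/2}.
\]
By contraction, $\sum_S\pi_S|\bar s_S-s_S|\le CM_*^{-1/2}$. For the original Bernoulli model, Step 2 now gives
\begin{equation}\label{stconv}
\sup_{\im z\ge C_0}\E\Big|n^{-1}\tr(K-z)^{-1}-\sum_S\pi_Ss_S(z)\Big|\to0 .
\end{equation}

\emph{Step 4.} Every subsequence has a further subsequence along which the $\pi_S$ converge, the differences $\theta_S-\theta_T$ converge in $[-\infty,\infty]$, and the measures $\nu_S$ centered at $\theta_S$ converge weakly. The last property uses \eqref{tight}. Group the indices whose centers stay at bounded distance, and choose one center in each group. The translates of $\nu$ by these centers have vague limits whose masses sum to one. By \eqref{stconv} and the continuity theorem for Stieltjes transforms, the translates of the spectral measure of $K$ have the same vague limits in probability. The groups move apart and no mass is left over, so \eqref{conv} follows.

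Finally, taking imaginary parts in \eqref{canon} gives $\im s_S\le C/\tau_S$ and $\im s_S\le1/(\kappa_{SS}\im s_S)$. Under either additional hypothesis, $\tau_S^2+\kappa_{SS}\ge c\pi_S$ in the present units. Then $\nu$ has a density bounded by $C\sum_S\sqrt{\pi_S}$, and L\'evy convergence implies uniform convergence.
\end{proof}

Call the model \textbf{proportional} if $M_d\le CM_*$, $p_d\le1-c$, and $p_dM_d/k\to t_d>0$ for every $d$. Its \textbf{small clusters} are the nonempty families $\cF=\{S:\sum_{d\in S}t_d=t\}$ with $0<t<1$. They account for all eigenvalues other than the largest one and the $m_\emptyset$ eigenvalues of the bulk. For these clusters $\cF_0=\cF$, $v_d\asymp k$, and $\tau_S^2\asymp v/M_S$.

\begin{corollary}[Explicit Laws and Sparsity Threshold]\label{prop}
Consider a proportional model. Suppose that $k\gg\log N$, or that $a=0$ and $k\gg\sqrt{\log N/\log\log N}$. Then every small cluster is isolated, and $\sup_x|F_\cF(x)-F_\cF^\circ(x)|\to0$ in probability. The law $\nu$ has a closed form in the following cases.
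\begin{enumerate}
\item[(i)] If $\cF=\{S\}$, then $\nu=\mathcal N(\theta_S,\tau_S^2)\boxplus\SC(v_{S^c}/M_S)$.
\item[(ii)] If all $M_d=M$ and all $p_d$ agree, then $\cF=\{S:|S|=j\}$ for some $j$, and $\nu=\mathcal N(\theta_S,\tau_S^2)\boxplus\SC(\sum_{T\in\cF}\kappa_{ST})$ for any $S\in\cF$. For $a=0$ the two variances, in units of $v_1/M^j$, are
\[
2j\qquad\text{and}\qquad\binom Dj\Big(D+\frac{j^2}D\Big)-2j .
\]
\end{enumerate}
In contrast, if $a=0$ and $k=o(\sqrt{\log N/\log\log N})$, then for every fixed $h$ all eigenvalues in the positions of the small clusters exceed $hk$ with probability tending to one.
\end{corollary}

\begin{proof}
One may take $g=ck$, so isolation only requires a choice $r=o(k)$. For $k\gg\log N$ this follows from \eqref{bern}. In the other case $k^2\log k\gg\log N$. Let $h\to\infty$ sufficiently slowly. The probability that some degree exceeds $k^2/h^4$ is at most $N(eh^4/k)^{k^2/h^4}$, which is smaller than every power of $1/N$. For $a=0$, the matrix $H$ is a sum of $D$ block diagonal matrices whose blocks are centered Erd\H os--R\'enyi matrices. Since $\log M_*\asymp\log N$, \eqref{llv} and a union bound give $\|H\|\le Ch^{3/2}(\sqrt k+k/h^2)=o(k)$ with overwhelming probability. Theorem \ref{main} now applies.

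In case (i), \eqref{canon} is Pastur's equation. In case (ii), permuting the dimensions shows that the $\theta_S$ agree. By uniqueness the $s_S$ agree, which again gives Pastur's equation. The variances follow from \eqref{coef} and $\sum_{|T|=j}|S\cap T|=\binom Djj^2/D$.

The last assertion uses stars, as in \cite{KS}. Put $q=\lceil h^2k^2\rceil+1$, so that $q\log q=o(\log N)$. Split each $\{1\}$-face into two halves. The numbers of kept links from the nodes of the first halves to the matching second halves are independent binomial variables with mean of order $k$. Each is at least $q$ with probability at least $q^{-q}e^{-Ck}=N^{-o(1)}$. So, with probability tending to one, $N^{1-o(1)}$ nodes have degree at least $q$, while no degree exceeds $\log N$. A greedy choice gives $N^{1-o(1)}$ such nodes at mutual distance at least four in the random graph. Their closed neighborhoods are disjoint and mutually nonadjacent, and each has an eigenvalue at least $\sqrt q>hk$. By interlacing, $A$ has $N^{1-o(1)}$ eigenvalues above $hk$. The small clusters lie among the top $O(N^{1-1/D})$ positions.
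\end{proof}

For $a=0$ and equal link probabilities, case (i) is \eqref{intro}. The next result shows that \eqref{girko} cannot take the place of \eqref{canon}.

\begin{corollary}[Failure of the K1 Equation in Small Clusters]\label{fail}
Consider a proportional model with $a=0$ and $k\gg\sqrt{\log N/\log\log N}$. Let $\cF$ be a small cluster whose $b_S$ all equal $b$, as in cases (i) and (ii). There is a number $b'=b+O(1)$ such that the measure $\rho^{-1}dF_N(b'+w\,\cdot)$ converges vaguely to $\SC(1)$. Moreover, with probability tending to one,
\[
\sup_x|F_A(x)-F_N(x)|\ge c\rho .
\]
\end{corollary}

\begin{proof}
Put $\omega=z+vs(z)$ and $\psi(\omega)=\omega-v\sum_{T\notin\cF}(m_T/N)(b_T-\omega)^{-1}$. Equation \eqref{girko} becomes $z=\psi(\omega)+w^2/(\omega-b)$. The imaginary part of \eqref{girko} gives $\sum_T(m_T/N)|b_T-\omega|^{-2}\le1/v$, so $|vs|\le\sqrt v$.

Let $b'=\psi(b)$ and $z=b'+w\zeta$ with $\zeta\in\mathbb C_+$ fixed. Then $|\omega-b|=O(\sqrt v)$, and $\psi'=1+o(1)$ at such distances from $b$. Thus $u=(\omega-b)/w$ satisfies $\zeta=(1+o(1))u+1/u$ and $\im u\ge\im\zeta$. It follows that $u-\zeta$ converges to the Stieltjes transform of $\SC(1)$. The transform of the rescaled measure is $vs/w$, whose imaginary part is $\im(u-\zeta)$. Convergence of these Poisson integrals gives vague convergence. In particular, $F_N$ assigns mass $(1+o(1))\rho$ to $[b'-2w,b'+2w]$.

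The Stieltjes transform of the standard Gaussian is bounded, and its imaginary part is continuous and positive on the closed upper half-plane. By \eqref{canon}, $|s_T|\le C/\tau_T$, and so $|\sum_T\kappa_{ST}s_T|\le Cw$. Take $S$ with the largest $\pi_S$, so that $\tau_S\asymp w$. Then \eqref{canon} shows that the density of $\nu$ is at least $c/w$ on $[\theta_S-3w,\theta_S+3w]$. Hence $\nu$ gives mass at most $1-2c$ to any interval of length $4w$. On $\Omega$, the interval $[b'-2w,b'+2w]$ contains only cluster eigenvalues, and Corollary \ref{prop} completes the proof.
\end{proof}

\begin{remark}[Computation of the Centers]\label{centers}
Step 1 of the proof of Theorem \ref{main} shows that iterating \eqref{canon} converges at every $z\in\mathbb C_+$. To compute the centers, insert the expansion $G=\sum_{j<h}G_0(-HG_0)^j+O(\epsilon^h/g)$, valid on $\Omega$, into the contour integrals for $\Pi$ and $(W-b_S)\Pi$. This expresses $\theta_S$ through moments of $H$ of order below $h$, with error $O(g\epsilon^h)$. If $\epsilon\le N^{-\delta}$, a fixed $h$ gives accuracy $o(w)$. When $\emptyset\notin\cF$, the choice $h=4$ gives
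\begin{equation}\label{second}
\theta_S=b_S+\frac{(1+a^2)v-2av_S}{\sum_{d\in S}p_dM_d}+O\Big(\frac v{gM_*}+\frac v{g^2}+\frac{r^4}{g^3}\Big).
\end{equation}
Indeed, $\E\tr(P_S\Pi)=m_S(1+O(\epsilon^2))$. In $m_S^{-1}\E\tr(P_S(W-b_S)\Pi)$, the terms $j=0,1$ vanish. The term $j=2$ equals $\sum_{T\notin\cF}c_T/(b_S-b_T)$, where $c_T=m_S^{-1}\E\|P_SHP_T\|_F^2\le Cvm_T/N$. Also
\[
\sum_{T\subseteq[D]}c_T=m_S^{-1}\tr(P_S\E H^2)=(1+a^2)v-2av_S+O(v/M_*),
\]
which determines $c_\emptyset$ up to $O(v/M_*)$. The term $j=3$ is $O(v/g^2)$, because only triples of equal links contribute.

In a proportional model with fixed $p_d$, the error in \eqref{second} is $O(\log^4N/M_*)$. This is $o(w)$ whenever the cluster contains a set of size at most two, and so for every small cluster when $D\le3$.
\end{remark}

A filter must also cover the outermost eigenvalues of each cluster. The Gaussian term places them a factor of order $\sqrt{\log N}$ beyond the width $w$.

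\begin{theorem}[Extreme Eigenvalues of a Small Cluster]\label{edges}
Consider a proportional model with $k\ge N^\delta$ for a fixed $\delta>0$. The largest and smallest eigenvalues of a small cluster $\cF$ are
\[
\max_{S\in\cF}\big(\theta_S+\tau_S\sqrt{2\log m_S}\big)\qquad\text{and}\qquad\min_{S\in\cF}\big(\theta_S-\tau_S\sqrt{2\log m_S}\big),
\]
up to errors that are $o(w\sqrt{\log N})$ in probability.
\end{theorem}

\begin{proof}
The proof shows that only the diagonal $\Lambda$ matters on this scale. Take $r=\sqrt k\log N$, so that $\epsilon\le N^{-\delta/3}$. Theorem \ref{reduction} gives $\E\|\cE\|=o(w)$. By Lemma \ref{cov}, inequality \eqref{bvh} applies to $Y$ with $\sigma\le Cw$, $u\le Cw/\sqrt{M_*}$, and $R\le Cw/\sqrt v$. Hence $\E\|Y\|\le Cw$.

For each $S\in\cF$ and either sign, in probability,
\begin{equation}\label{maxdiag}
\max_{S\text{-faces }\alpha}(\pm\Lambda_{\alpha\alpha})=(1+o(1))\tau_S\sqrt{2\log m_S}.
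\end{equation}
Indeed, the summands of $\Lambda_{\alpha\alpha}$ are bounded by $C\tau_S/\sqrt v$, so \eqref{kolm} applies for $x\asymp\sqrt{\log N}$. A union bound proves the upper estimate. For the lower estimate, select the faces whose fixed coordinates satisfy $x_d\le M_d/\log N$. There are $m_S^{1-o(1)}$ of them. Links between two different selected faces contribute variance $O(\tau_S^2/\log N)$ to each selected entry. By Bernstein's inequality, all these contributions are $O(\tau_S)$ with probability tending to one. The remaining parts of the selected entries are independent and have variance $(1-o(1))\tau_S^2$. Applying \eqref{kolm} to them proves \eqref{maxdiag}.

Since $\cF=\cF_0$, the operator $\Theta+PHP$ is equivalent to the compression of $\Theta'+\Lambda+Y$ to $\mathcal U$. Its largest eigenvalue is at most $\max_\alpha(\Theta'+\Lambda)_{\alpha\alpha}+\|Y\|$. Let an $S$-face $\alpha$ attain this maximum. By transitivity, the projection of $\be_\alpha$ onto $J_S^\top\ran P_S$ has squared norm $m_S/n_S=1-O(1/M_*)$. It is supported on $S$-faces, so its Rayleigh quotient is at least
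\[
\theta_S+\Lambda_{\alpha\alpha}-CM_*^{-1/2}\|\Lambda\|-\|Y\| .
\]
Now \eqref{maxdiag} gives the claim. The smallest eigenvalue is treated in the same way.
\end{proof}

For example, take $D=2$, $M_1=M_2=M$, and a fixed link probability $p$. By Theorem \ref{edges} and \eqref{second}, the second largest adjacency eigenvalue and the second smallest Laplacian eigenvalue are, in probability,
\[
pM+(2+o(1))\sqrt{p(1-p)\log M}\qquad\text{and}\qquad pM-(\sqrt2+o(1))\sqrt{p(1-p)\log M}.
\]

The final result concerns the row-normalized adjacency matrix $\widehat A=\Delta^{-1}A$, with zero rows at isolated nodes. Its cluster eigenvalues $\widehat\lambda_i$ are again selected by position.

\begin{theorem}[Small Clusters of the Row-Normalized Matrix]\label{normalized}
Consider a proportional model with $k\gg\log N$. Let $\cF$ be a small cluster with parameter $t$, of type (i) or (ii) in Corollary \ref{prop}, and let $S\in\cF$. There is a deterministic $\widehat\theta\to t$ such that the Kolmogorov distance between the empirical distribution of the numbers $k(\widehat\lambda_i-\widehat\theta)$ and
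\[
\mathcal N(0,\tau_S^2)\boxplus\SC\Big(\sum_{T\in\cF}\kappa_{ST}\Big)
\]
tends to zero in probability. Here \eqref{coef} is evaluated at $a=t$.
\end{theorem}

\begin{proof}
The proof compares $\widehat A$ with $A-a\Delta$ for a well chosen $a$. Let $\lambda_i(a)$ be the ordered eigenvalues of $A-a\Delta$, and let $\theta(a)$ be the common center of the cluster. With probability tending to one, all degrees are $(1+o(1))k$. Since
\[
A-a\Delta=\Delta^{1/2}\big(\Delta^{-1/2}A\Delta^{-1/2}-a\big)\Delta^{1/2},
\]
the min-max principle then gives, uniformly in $i$ and $a$,
\begin{equation}\label{ostr}
\lambda_i(a)=(1+o(1))\,k(\widehat\lambda_i-a).
\end{equation}
Let $i_0$ be the middle position of the cluster, and let $a_0\in[-1,1]$ be a median of the random variable $\widehat\lambda_{i_0}$. Taking $a=0$ in \eqref{ostr} shows that $a_0\to t$. By Corollary \ref{prop} and \eqref{tight}, $(\lambda_{i_0}(a_0)-\theta(a_0))/w$ is bounded in probability. By \eqref{ostr}, each of the events $\lambda_{i_0}(a_0)\ge0$ and $\lambda_{i_0}(a_0)\le0$ has probability at least $1/2-o(1)$. Hence $\theta(a_0)=O(w)$.

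Put $\widehat\theta=a_0+\theta(a_0)/k$. Then \eqref{ostr} gives
\[
k(\widehat\lambda_i-\widehat\theta)=(1+o(1))\big(\lambda_i(a_0)-\theta(a_0)\big)+o(w).
\]
Apply Corollary \ref{prop} at $a=a_0$. In units of $w$, the centered law has a bounded density and depends continuously on its two variances, so $a_0$ may be replaced by $t$.
\end{proof}

In case (i) with equal link probabilities, the limit in units of $w$ is $\mathcal N(0,t(1-t)(2-t))\boxplus\SC(1-t)$. This differs from \eqref{intro}. The agreement between the scaled and row-normalized adjacency matrices shown in \cite{KM1} for the bulk therefore does not extend to these clusters.

\section{Conclusion}\label{concl}

Girko's equation describes the bulk of a lattice percolation spectrum, but it misses the fluctuations of the link counts inside lattice faces. These fluctuations are of leading order in the small clusters. The system \eqref{canon} includes them and describes each isolated cluster with an error that is small compared with the size of that cluster. For proportional models, it holds for the adjacency matrix down to the optimal order of the mean degree. Under the degree and cluster conditions of Theorems \ref{edges} and \ref{normalized}, the same reduction gives the extreme eigenvalues and the row-normalized laws. The limits are proved in probability and for fixed $D$. A small group of eigenvalues within distance $O(r)$ of a much larger group is not resolved separately. That case, growing $D$, and the effect of the corrected laws on filter design remain open.

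\end{document}
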